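# Averaged GRZO: Minimax-Optimal Two-Point Zeroth-Order Optimization under a Lipschitz Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

GRZO (Tan et al., 2026) perturbs each mini-batch example along its own direction and divides the loss differences by their standard deviation. In dimension $D$, its convergence theorem requires $O(D\varepsilon^{-4})$ loss evaluations to reach an $\varepsilon$-stationary point. We prove that the same iteration needs only $O(D\Delta\nu^2\sqrt\rho\,\varepsilon^{-7/2})$ evaluations when it returns the average of a window of iterates. Here $\Delta$ is the initial gap, $\nu^2$ the gradient variance, and $\rho$ the third-derivative bound already used in the original analysis. The bound has no logarithmic factor, assumes only finite variance, and covers every batch size from $2$ to $D$. We also prove a matching lower bound in high dimension for all randomized algorithms that evaluate each example at two points.

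## 1 Introduction

Zeroth-order (ZO) optimizers fine-tune large models without backpropagation. MeZO (Malladi et al., 2023) uses two forward passes and one random direction per step. GRZO (Tan et al., 2026) obtains $B$ directions from the same two passes, one for each example in the batch. After tuning the step size, its main theorem (their Theorem 3) guarantees $\varepsilon$-stationarity of an $L$-smooth objective after

$$
T=O\Big(\frac{\kappa L\Delta}{\varepsilon^2}+\frac{\kappa L\Delta\nu^2}{\varepsilon^4}\Big),\qquad \kappa:=1+\frac DB, \tag{1}
$$

steps. That analysis also bounds the third derivative of each loss by $\rho$, but uses this only to control smoothing and finite-difference errors.

We show that this assumption permits a better exponent, and we determine the best one. Our contributions are:

- **Faster convergence.** With window averaging, GRZO needs $O(\kappa\Delta\nu^2\sqrt\rho\,\varepsilon^{-7/2})$ steps at high accuracy (Theorem 3). The proof treats the normalized update itself, including its bias.
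- **A pathwise averaging inequality.** The upper bound rests on a deterministic estimate for perturbed gradient descent (Theorem 2). It handles negative curvature without momentum, restarts, or logarithmic losses.
- **Optimality.** Every two-point algorithm needs $\Omega(D\Delta\nu^2\sqrt\rho\,\varepsilon^{-7/2})$ queries in high dimension (Theorem 4). This holds even when each loss differs from the objective by a random affine function.

## 2 Background and Related Work

### 2.1 Two-Point Zeroth-Order Optimization

We minimize $F(\theta)=\mathbb E_\xi\,\ell(\theta;\xi)$ over $\mathbb R^D$. A *two-point query* submits a pair $(\theta,\theta')$ and receives $\ell(\theta;\xi)$ and $\ell(\theta';\xi)$ for one fresh $\xi$. A step of MeZO or GRZO makes $B$ such queries.

The benchmark rate $O(D\varepsilon^{-4})$ is due to Ghadimi and Lan (2013). Ye and Luo (2026) analyze standard-deviation normalization when the directions share one sample and the gradient noise is almost surely bounded.

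### 2.2 Exploiting a Lipschitz Hessian

The exponent $7/2$ is familiar from first-order optimization. Fang, Lin and Zhang (2019) obtain it for SGD with averaging, up to logarithms and under bounded, dispersive noise. They also obtain second-order stationarity. Cutkosky and Mehta (2020) obtain it under finite variance using normalized momentum and the implicit gradient transport of Arnold et al. (2019).

Feeding two-point estimates to such momentum methods is a natural route to $D\varepsilon^{-7/2}$; see also Kornowski and Shamir (2024) for Lipschitz losses. We therefore do not claim the upper-bound exponent itself as new. Our claims are that the momentum-free GRZO iteration attains it, under finite variance and without logarithms, and that the full product with $D$ is necessary.

### 2.3 Proving Joint Lower Bounds

Our hard function builds on the chain of Carmon et al. (2020). Lower bounds that multiply dimension and accuracy were proved by Zhang et al. (2026) on balls and by Xia and Yuan (2026) on $\mathbb R^D$.

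The latter work is the closest to ours. It proves $\Omega(D\varepsilon^{-4})$ for smooth objectives, even with sample reuse. The overall plan of our lower bound appears there: a gate correction, one direction-estimation task per stage, and a simulation that hides later stages. Their theorem does not bound the higher derivatives of individual losses, so it does not cover the class studied here. We use affine noise, concentrated partly along the hidden directions, so that every loss has the same Hessian as $F$.

## 3 Method

### 3.1 The Group-Relative Step

We use the step of Tan et al. with their default Rademacher base noise and $B\ge2$. For each weight matrix, draw a sign matrix $\mathbf U$ and independent sign vectors $\mathbf r_i,\mathbf s_i$ for $i=1,\dots,B$. Let $z_i\in\mathbb R^D$ concatenate the matrices $\mathbf U\odot\mathbf r_i\mathbf s_i^\top$ over the layers. We need two properties, both immediate from independence of the signs:

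- Each $z_i$ is uniform on $\{\pm1\}^D$.
- Given the base matrices, the $z_i$ are i.i.d. with $\mathbb E[z_iz_i^\top\mid\mathbf U]=I$.

For fresh independent examples $\xi_i$, put $\delta_i=\ell(\theta_t+\sigma z_i;\xi_i)-\ell(\theta_t-\sigma z_i;\xi_i)$. Let $s^2=\frac1B\sum_i(\delta_i-\bar\delta)^2$, where $\bar\delta$ is the batch mean. With learning rate $\eta$ and stabilizer $s_0>0$, the update is

$$
\theta_{t+1}=\theta_t-\frac{\eta}{2\sigma B}\sum_{i=1}^B\frac{\delta_i}{s+s_0}z_i .
$$

Set $h=\eta/s_0$ and $b=s_0/(2\sigma)$. Then

$$
\theta_{t+1}=\theta_t-hv_t,\qquad v_t=\frac{s_0}{s+s_0}\cdot\frac1{2\sigma B}\sum_{i=1}^B\delta_iz_i. \tag{2}
$$

### 3.2 Averaging over a Random Window

Fix a horizon $T$ and a window length $K$. Independently of the run, draw $S$ uniformly from $\{K,\dots,T-K\}$, and return

$$
\bar\theta=\frac1K\sum_{t=S}^{S+K-1}\theta_t .
$$

This takes no further loss evaluations. It needs one accumulator, which the iteration never reads.

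## 4 Theoretical Analysis

Throughout, $c$ and $C$ denote universal positive constants, and $\lesssim$ and $\asymp$ hide such constants. The proofs are in Appendices A–D.

**Assumption 1.** The gradient $\nabla F$ is $L$-Lipschitz, and $F(\theta_0)-F^\star\le\Delta$, where $F^\star=\inf F$. The Hessians of $F$ and of every $\ell(\cdot;\xi)$ are $\rho$-Lipschitz. At every point, $\mathbb E\nabla\ell=\nabla F$ and $\mathbb E\|\nabla\ell-\nabla F\|^2\le\nu^2$.

Tan et al. impose smoothness on $F_\sigma=\mathbb E F(\cdot+\sigma z)$. Since $\|\nabla^2F_\sigma-\nabla^2F\|\le\rho\sigma\sqrt D$, the distinction disappears for small $\sigma$.

**Theorem 1 (Bias and Moments).** *Under Assumption 1, fix $\theta_t=\theta$ and put $m^2=\|\nabla F(\theta)\|^2+\nu^2$. If $m\le b$ and $\rho\sigma^2D^{3/2}\le\nu^2/b$, then*

$$
\|\mathbb Ev_t-\nabla F(\theta)\|\le\frac{7m^2}{b},\qquad
\mathbb E\|v_t\|^2\lesssim\kappa m^2,\qquad
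\mathbb E\|v_t\|^4\lesssim\kappa^2b^2m^2 .
$$

**What normalization gains and costs.** Normalization produces a fourth moment from noise that has only a second moment. Our convergence proof depends on this.

It also introduces a bias. Take $D=1$, $B=2$ and $\ell=\theta^2/2+\xi\theta$, where $\xi=2$ with probability $1/3$ and $\xi=-1$ otherwise. With $\omega(x)=b/(b+x)$, direct enumeration at $\theta=0$ gives

$$
\mathbb Ev_t=\tfrac19\big[\omega(2)+\omega(\tfrac32)+\omega(\tfrac12)-2\omega(1)-\omega(0)\big]<0,
$$

although $\nabla F_\sigma(0)=0$ and there is no finite-difference error. For this reason we do not use the direction-preservation hypothesis (A4) of Tan et al.

**Theorem 2 (Pathwise Averaging).** *Let $F\ge F^\star$ have an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $0<hL\le1/400$, and let $1\le K\le T$ be integers. For arbitrary vectors $\beta_t,n_t$, $0\le t<T$, suppose that*

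$$
x_{t+1}=x_t-h\nabla F(x_t)+h\beta_t+n_t .
$$

*Define $w_0=0$, $w_{t+1}=(1-1/K)w_t+n_t$, and*

$$
\mathcal E=\frac{F(x_0)-F^\star}{h}+K\|\nabla F(x_0)\|^2+\sum_{t<T}\|\beta_t\|^2+\sum_{t\le T}\Big(\frac{\|w_t\|^2}{h^2K^2}+\rho^2\|w_t\|^4\Big).
$$

*Then the averages $\bar x_t=\frac1K\sum_{j=t}^{t+K-1}x_j$ satisfy*

$$
\sum_{t=0}^{T-K}\|\nabla F(\bar x_t)\|\lesssim\sqrt{T\mathcal E}+\rho h^2K^2\mathcal E .
$$

No noise term in $\mathcal E$ involves $L$, which is the source of the faster rate. For a sufficiently small universal $c_\star>0$, define

$$
\varepsilon_\star=c_\star\min\Big\{\frac{L^2}{\rho},\ \frac{\rho\Delta}{L},\ \frac{\rho\nu^4}{L^3\Delta}\Big\}.
$$

This threshold depends on neither $D$ nor $B$.

**Theorem 3 (Nonconvex Convergence).** *Let Assumption 1 hold, with $B\ge2$ and $0<\varepsilon\le\varepsilon_\star$. Choose*

$$
0<\sigma^2\le\frac{\varepsilon}{\rho D^{3/2}},\qquad s_0=\frac{2\sigma\nu^2}{\varepsilon},\qquad
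\eta=\frac{2\sigma}{\kappa}\sqrt{\frac\varepsilon\rho},
$$

$$
K=\Big\lceil\frac{\kappa\nu^2}{\varepsilon^2}\Big\rceil,\qquad
T=\Big\lceil\frac{\kappa\Delta\nu^2\sqrt\rho}{\varepsilon^{7/2}}\Big\rceil .
$$

*Then $\|\nabla F(\bar\theta)\|\le C\varepsilon$ with probability at least $9/10$.*

**Comparison with the original bound.** The factor $L$ in the leading term of (1) becomes $\sqrt{\rho\varepsilon}$.

A bound also holds on the wider range $\varepsilon\le c_\star\min\{L^2/\rho,\sqrt{L\Delta}\}$. Apply Theorem 3 with the larger parameters $\rho'=\max\{\rho,L\varepsilon/(c_\star\Delta)\}$ and $\nu'^4=\max\{\nu^4,L^3\Delta\varepsilon/(c_\star\rho')\}$. They satisfy its accuracy condition and give

$$
T\lesssim\kappa\Big(\frac{\Delta\nu^2\sqrt\rho}{\varepsilon^{7/2}}+\frac{\sqrt{L\Delta}\,(\nu^2+L\Delta)}{\varepsilon^3}\Big).
$$

**Theorem 4 (Matching Lower Bound).** *Let $0<\varepsilon\le\varepsilon_\star$ and $D\ge C(\Delta\sqrt\rho\,\varepsilon^{-3/2})^5\nu^2/\varepsilon^2$. Consider any adaptive randomized algorithm that makes at most*

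$$
c\,\frac{D\Delta\nu^2\sqrt\rho}{\varepsilon^{7/2}}
$$

*two-point queries, at arbitrary locations, and outputs an arbitrary point $\hat\theta$. There is an instance satisfying Assumption 1 on which $\mathbb P(\|\nabla F(\hat\theta)\|\le\varepsilon)\le1/5$.*

**Minimax optimality.** For $2\le B\le D$ we have $B\kappa\le2D$. Theorem 3, applied with $\varepsilon/C$, therefore matches Theorem 4. In the regime of Theorem 4, the two-point complexity is

$$
\Theta\big(D\Delta\nu^2\sqrt\rho\,\varepsilon^{-7/2}\big),
$$

and averaged GRZO attains it at each of these batch sizes.

## 5 Conclusion

Averaging improves the GRZO guarantee from $\varepsilon^{-4}$ to $\varepsilon^{-7/2}$ without changing the update rule or the forward passes per step. At high accuracy and in high dimension, no two-point method can do better by more than a constant factor under Assumption 1.

## Limitations

Theorem 3 is a constant-probability guarantee for an averaged point, whereas Tan et al. state a mean-square bound for the iterates. The accumulator occupies one parameter-sized vector. The prescribed stabilizer exceeds the typical batch standard deviation, so normalization acts as soft clipping; a negligible stabilizer is not covered. Theorem 4 requires polynomially large dimension and does not allow examples to be revisited. We report no experiments.

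## A Bias and Moments of the Normalized Update

This appendix proves Theorem 1. Symbols introduced in an appendix are local to it.

Put $y_i=\delta_i/(2\sigma)$, $\bar s=s/(2\sigma)$, $\omega=b/(b+\bar s)$ and $\hat g=\frac1B\sum_iy_iz_i$, so that $v_t=\omega\hat g$. Taylor's theorem gives

$$
|y_i-\langle\nabla\ell(\theta;\xi_i),z_i\rangle|\le\rho\sigma^2D^{3/2}/6\le\nu^2/b\le\nu .
$$

Hence $\mathbb E[y_i^2\mid\mathbf U]\le4m^2$ and $\mathbb E\bar s^2\le4m^2$.

**Bias.** Testing against unit vectors gives $\|\mathbb E\hat g-\nabla F\|\le\nu^2/b$. For a unit vector $e$ and a uniform sign vector $z$, we have $\mathbb E\langle g,z\rangle^2\langle e,z\rangle^2\le3\|g\|^2$. By Minkowski's inequality, $\langle\hat g,e\rangle$ therefore has $L^2$ norm at most $\sqrt3m+\nu\le3m$. Since $0\le1-\omega\le\bar s/b$, Cauchy–Schwarz gives $|\mathbb E(1-\omega)\langle\hat g,e\rangle|\le6m^2/b$. The first claim follows.

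**Second moment.** Condition on the base matrices from now on. Isotropy and Cauchy–Schwarz give $\|\mathbb E[y_i\mathbf 1_Az_i]\|\le2m$ for every event $A$. Independence then yields

$$
\mathbb E\|v_t\|^2\le\mathbb E\|\hat g\|^2\le4m^2+4Dm^2/B .
$$

**Fourth moment.** Let $\Lambda=2b\sqrt B$, so that $q:=\mathbb P(|y_i|>\Lambda)\le m^2/(b^2B)\le1/B$. We split the sum defining $v_t$ according to whether $|y_i|\le\Lambda$.

For $X_i=y_i\mathbf 1_{\{|y_i|\le\Lambda\}}z_i$, centering and expanding the fourth power gives

$$
\mathbb E\Big\|\frac1B\sum_iX_i\Big\|^4\lesssim\|\mathbb EX_1\|^4+\frac{(\mathbb E\|X_1\|^2)^2}{B^2}+\frac{\mathbb E\|X_1\|^4}{B^3}
\lesssim m^4+\frac{D^2m^4}{B^2}+\frac{D^2\Lambda^2m^2}{B^3}.
$$

This is $O(\kappa^2b^2m^2)$.

For the remaining part, let $\mu=\min_j|y_j|$. Since $|y_i-y_j|\le\sqrt{2B}\,\bar s$, we have $\omega|y_i|\le\Lambda+\mu$. There are two cases.

- If $\mu\le\Lambda$, this part has norm at most $2\Lambda\sqrt D\,I/B$, where $I\sim\mathrm{Bin}(B,q)$ counts the large terms. As $Bq\le1$, we have $\mathbb EI^4\le15Bq$. The contribution to the fourth moment is $O(D^2b^2m^2/B^2)$.
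- If $\mu>\Lambda$, the norm is at most $2\sqrt D\mu$. Moreover,
$$
\mathbb E[\mu^4\mathbf 1_{\{\mu>\Lambda\}}]\le\mathbb E[y_1^2y_2^2]\,B^{2-B}\le64m^4/B^2 .
$$

Both contributions are $O(\kappa^2b^2m^2)$. ∎

## B The Pathwise Averaging Inequality

We prove Theorem 2 by following the iterates with a moving average whose memory shortens wherever they move quickly. The memory may depend on the entire trajectory, since the average serves only the proof. For a finite sequence $f$, write $\|f\|_2^2=\sum_t\|f_t\|^2$. Set $a=1/24$.

### B.1 Choosing the Memory

Given $k=(k_0,\dots,k_T)\in[1,K]^{T+1}$, define $y_{-1}=x_0$ and

$$
p_t=\frac{x_t-y_{t-1}}{k_t},\qquad y_t=y_{t-1}+p_t,\qquad q_t=\min\{h\rho k_t\|p_t\|,\,2hL\}.
$$

In particular, $p_0=0$ and $y_0=x_0$. Put

$$
\Psi_t(u)=\sum_{j=0}^T(u-a|j-t|)_+\,q_j^2,\qquad
\tilde k_t=\max\{u\in[1,K]:\Psi_t(u)\le a^2\}.
$$

This is a discrete analogue of the critical radius in Shen (1995). The maximum exists because $\Psi_t(1)\le49(2hL)^2\le a^2$.

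The function $\Psi_t(u)$ is continuous in $(u,k)$ and strictly increasing in $u$ wherever it is positive. Hence $k\mapsto\tilde k$ is a continuous self-map of the cube. By Brouwer's theorem, we may fix $k$ with $\tilde k=k$. Since $\Psi_{t\pm1}(u-a)\le\Psi_t(u)$, this choice satisfies

$$
|k_{t+1}-k_t|\le a,\qquad \Psi_t(k_t)\le a^2,\qquad \Psi_t(k_t)=a^2\ \text{ if }k_t<K. \tag{3}
$$

### B.2 The Average Follows Gradient Descent

The next identity is the one behind implicit gradient transport (Arnold et al., 2019):

$$
\begin{aligned}
r_t&:=k_t\nabla F(y_t)-(k_t-1)\nabla F(y_{t-1})-\nabla F(x_t)\\
&=\int_0^1\big[\nabla^2F(y_{t-1}+up_t)-\nabla^2F(y_{t-1}+uk_tp_t)\big]k_tp_t\,du .
\end{aligned}
$$

It gives $h\|r_t\|\le q_tk_t\|p_t\|$.

Define $e_t=p_{t+1}+h\nabla F(y_t)$, so that $e_{-1}=h\nabla F(x_0)$. Substitute $x_{t+1}-x_t=k_{t+1}p_{t+1}-(k_t-1)p_t$ into the recursion for $x_t$. For $0\le t<T$, this gives

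$$
k_te_t-(k_t-1)e_{t-1}=(k_t-k_{t+1})p_{t+1}+hr_t+h\beta_t+n_t. \tag{4}
$$

Let $\Pi_{j,t}=\prod_{i=j+1}^t(1-1/k_i)$ and $(\mathcal Sf)_t=\sum_{j=0}^t\Pi_{j,t}f_j/k_j$. If $f$ denotes the right side of (4), then $e_t=\Pi_{-1,t}e_{-1}+(\mathcal Sf)_t$. We have

$$
\sum_{j=0}^t\frac{\Pi_{j,t}}{k_j}\le1,\qquad\sum_{t\ge j}\Pi_{j,t}\le2k_j. \tag{5}
$$

The first sum telescopes. The second bound follows by backward induction, because $1+(1-1/k_{j+1})\,2k_{j+1}=2k_{j+1}-1\le2k_j$.

Cauchy–Schwarz and (5) give $\|\mathcal Sf\|_2\le\sqrt2\|f\|_2$ for every $f$. The initial term has norm at most $\sqrt{2K}\|e_{-1}\|$. Two terms in (4) need sharper estimates.

**The Taylor term.** Let $Y_t=\sum_{j=0}^t\Pi_{j,t}k_jq_j^2$ and $t'=t-\lceil k_t\rceil$. For nonnegative $j$ with $t'<j\le t$, (3) gives

$$
k_j\le\tfrac32k_t\le3(k_t-a|j-t|).
$$

These indices contribute at most $3\Psi_t(k_t)\le3a^2$ to $Y_t$. If $t'\ge0$, the others contribute $\Pi_{t',t}Y_{t'}\le e^{-2/3}Y_{t'}$. By induction, $Y_t\le7a^2$. Therefore

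$$
\|\mathcal S(hr)\|_2^2\le\sum_t\Big(\sum_{j\le t}\Pi_{j,t}q_j\|p_j\|\Big)^2
\le\sum_tY_t\sum_{j\le t}\frac{\Pi_{j,t}}{k_j}\|p_j\|^2\le14a^2\|p\|_2^2 .
$$

**The noise term.** The sequence $\tilde e_t=w_{t+1}/k_{t+1}$ has $\tilde e_{-1}=0$ and satisfies

$$
k_t\tilde e_t-(k_t-1)\tilde e_{t-1}=n_t+(k_t-k_{t+1})\frac{w_{t+1}}{k_{t+1}}+\Big(\frac1{k_t}-\frac1K\Big)w_t .
$$

Applying $\mathcal S$ shows that $\|\mathcal Sn\|_2\le3\|w/k\|_2$, where $(w/k)_t=w_t/k_t$.

Since $(\sqrt2+\sqrt{14})a\le1/4$, the sequence $e=(e_0,\dots,e_{T-1})$ obeys

$$
\|e\|_2\le\tfrac14\|p\|_2+\sqrt{2K}\,h\|\nabla F(x_0)\|+\sqrt2h\|\beta\|_2+3\|w/k\|_2. \tag{6}
$$

### B.3 Descent and the Cost of Short Memory

Smoothness gives

$$
h\big(F(y_{t+1})-F(y_t)\big)\le\langle e_t,p_{t+1}\rangle-(1-hL/2)\|p_{t+1}\|^2 .
$$

Sum over $t$, insert (6), and apply Young's inequality:

$$
\|p\|_2^2\lesssim h(F(x_0)-F^\star)+Kh^2\|\nabla F(x_0)\|^2+h^2\|\beta\|_2^2+\|w/k\|_2^2. \tag{7}
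$$

If $k_t<K$, then (3) gives $a^2\le k_t\sum_{j:\,a|j-t|<k_t}q_j^2$. For these $j$ we also have $k_j+a|j-t|\le3k_t$. Consequently,

$$
\sum_{t:\,k_t<K}k_t^{-4}\lesssim\sum_jq_j^2\sum_t(k_j+a|j-t|)^{-3}\lesssim\sum_j\frac{q_j^2}{k_j^2}\le h^2\rho^2\|p\|_2^2 .
$$

Cauchy–Schwarz now gives

$$
\|w/k\|_2^2\le\frac{\|w\|_2^2}{K^2}+Ch\rho\|p\|_2\Big(\sum_t\|w_t\|^4\Big)^{1/2}.
$$

Inserting this into (7) and using Young's inequality again yields

$$
\|p\|_2^2\lesssim h^2\mathcal E. \tag{8}
$$

### B.4 Passing to Fixed Windows

Let $W_t=\{t,\dots,t+K-1\}$ and $g_t=\frac1K\sum_{j\in W_t}\nabla F(x_j)$. For $j\ge t$,

$$
x_j-y_{t-1}=k_jp_j+\sum_{i=t}^{j-1}p_i. \tag{9}
$$

Expand $\nabla F(x_j)$ about $\bar x_t$. The linear terms cancel, and $\bar x_t$ minimizes the mean squared distance to the window. Thus

$$
\|\nabla F(\bar x_t)-g_t\|\le\frac{\rho}{2K}\sum_{j\in W_t}\|x_j-y_{t-1}\|^2\le2\rho K\sum_{j\in W_t}\|p_j\|^2 .
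$$

By (8), these errors sum over $t$ to $O(\rho h^2K^2\mathcal E)$.

Summing the recursion for $x_j$ over $W_t$ gives

$$
hKg_t=x_t-x_{t+K}+h\sum_{j\in W_t}\beta_j+w_{t+K}-w_t+\frac1K\sum_{j\in W_t}w_j .
$$

Taking window sums multiplies the norm $\|\cdot\|_2$ by at most $K$. Using (9) for $x_{t+K}-x_t$, we obtain

$$
\|g\|_2\le\frac{3\|p\|_2}{h}+\|\beta\|_2+\frac{3\|w\|_2}{hK}\lesssim\sqrt{\mathcal E}.
$$

Hence $\sum_t\|g_t\|\lesssim\sqrt{T\mathcal E}$, which proves Theorem 2. ∎

## C Nonconvex Convergence of Averaged GRZO

This appendix proves Theorem 3. No hidden constant below depends on $c_\star$.

### C.1 Parameters and Localization

Put $\lambda=\sqrt{\rho\varepsilon}$. The parameter choices give

$$
b=\frac{\nu^2}{\varepsilon},\qquad h=\frac{\varepsilon^2}{\kappa\nu^2\lambda},\qquad T=\Big\lceil\frac{\Delta}{h\varepsilon^2}\Big\rceil,\qquad
\gamma:=hL\kappa\nu^2=\frac{\varepsilon^2L}{\lambda}.
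$$

The condition $\varepsilon\le\varepsilon_\star$ says that

$$
\lambda^2\le c_\star L^2,\qquad L\varepsilon/\rho\le c_\star\Delta,\qquad L^3\Delta\varepsilon/\rho\le c_\star\nu^4. \tag{10}
$$

Multiplying the last two inequalities gives $\varepsilon^2L^2/\lambda^2\le c_\star\nu^2$. It follows that

$$
\varepsilon^2\le\gamma\le c_\star\nu^2,\quad hL\kappa\le c_\star,\quad \nu^2\le c_\star b^2,\quad hK\asymp1/\lambda,\quad h\gamma K\lesssim c_\star\Delta. \tag{11}
$$

In particular, $T\ge4K$. Also, $\Delta_T:=h\gamma T$ satisfies $\Delta\le\Delta_T\asymp\Delta L/\lambda$.

Let $\tau$ be the first time at which $F(\theta_t)-F^\star>c_1b^2/L$, where $c_1=1/1600$. Define $x_t=\theta_t$ for $t\le\tau$, and continue afterwards by exact gradient descent with step $h$. Thus $v_t=\nabla F(x_t)$ for $t\ge\tau$. With $\mathbb E_t$ denoting expectation given the past, write

$$
V_t=F(x_t)-F^\star,\qquad G_t=\|\nabla F(x_t)\|,\qquad m_t^2=G_t^2+\nu^2,
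$$

$$
\beta_t=\nabla F(x_t)-\mathbb E_tv_t,\qquad n_t=-h(v_t-\mathbb E_tv_t).
$$

Smoothness gives $G_t^2\le2LV_t$. For $t<\tau$, Theorem 1 therefore applies and gives $\|\beta_t\|\le G_t/4+7\varepsilon$. For $t\ge\tau$, we have $\beta_t=n_t=0$. At all times,

$$
\|\beta_t\|\lesssim m_t^2/b,\qquad\mathbb E_t\|n_t\|^2\lesssim h^2\kappa m_t^2,\qquad\mathbb E_t\|n_t\|^4\lesssim h^4\kappa^2b^2m_t^2. \tag{12}
$$

### C.2 Coarse Bounds on the Iterates

Smoothness, Theorem 1 and (11) give

$$
\mathbb E_tV_{t+1}\le V_t-hG_t^2+hG_t(G_t/4+7\varepsilon)+Ch^2L\kappa m_t^2\le V_t-\tfrac h2G_t^2+Ch\gamma. \tag{13}
$$

Consequently,

$$
\mathbb EV_t+h\sum_{j<t}\mathbb EG_j^2\lesssim\Delta+h\gamma t. \tag{14}
$$

Optional stopping in (13), Markov's inequality and (10) yield

$$
\mathbb P(\tau\le T)\lesssim\frac{L\Delta_T}{b^2}\asymp\frac{L^3\Delta\varepsilon}{\rho\nu^4}\cdot\frac\lambda L\le c_\star. \tag{15}
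$$

We also need a fourth moment of $G_t$. For $t<\tau$, use $|V_{t+1}-V_t|\le hG_t\|v_t\|+Lh^2\|v_t\|^2/2$ to obtain

$$
\begin{aligned}
\mathbb E_t(V_{t+1}-V_t)^2&\lesssim h^2\kappa G_t^2m_t^2+L^2h^4\kappa^2b^2m_t^2\\
&\lesssim c_\star hV_tG_t^2+h\gamma V_t+h\Delta(G_t^2+\gamma).
\end{aligned}
$$

The second line uses $G_t^2\le2LV_t$ and $L(h\kappa b)^2=L\varepsilon/\rho\le\Delta$. Together with (13), this gives

$$
\mathbb E_tV_{t+1}^2\le V_t^2-\tfrac h2V_tG_t^2+Ch\gamma V_t+Ch\Delta(G_t^2+\gamma).
$$

The same inequality holds for $t\ge\tau$, where $0\le V_{t+1}\le V_t-hG_t^2/2$. Summing and using (14) gives $h\sum_{t<T}\mathbb E[V_tG_t^2]\lesssim\Delta_T^2$. Hence

$$
\sum_{t<T}\mathbb EG_t^4\lesssim L\Delta_T^2/h\asymp TL^3\Delta\varepsilon/\rho\le T\nu^4 .
$$

Therefore

$$
\sum_{t<T}\mathbb Em_t^4\lesssim T\nu^4,\qquad\sum_{t<T}\mathbb Em_t^2\lesssim T\nu^2. \tag{16}
$$

### C.3 Applying the Averaging Inequality

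By (11) and (14), there is a deterministic $t_0<K$ with $\mathbb EV_{t_0}+hK\,\mathbb EG_{t_0}^2\lesssim\Delta$. Apply Theorem 2 to $x_{t_0},\dots,x_T$, with $w_{t_0}=0$.

The first two terms of $\mathcal E$ have expectation $O(\Delta/h)=O(T\varepsilon^2)$. By (12) and (16), the bias term has expectation $O(T\nu^4/b^2)=O(T\varepsilon^2)$.

Since $\mathbb E_tn_t=0$, expanding the powers and applying Young's inequality gives

$$
\begin{aligned}
\mathbb E_t\|w_{t+1}\|^2&\le(1-\tfrac1K)\|w_t\|^2+Ch^2\kappa m_t^2,\\
\mathbb E_t\|w_{t+1}\|^4&\le(1-\tfrac1K)\|w_t\|^4+8\|w_t\|^2\,\mathbb E_t\|n_t\|^2+3\,\mathbb E_t\|n_t\|^4\\
&\le(1-\tfrac1{2K})\|w_t\|^4+Ch^4\kappa^2(Km_t^4+b^2m_t^2).
\end{aligned}
$$

Sum these inequalities, using (16) and $b^2\le K\nu^2$:

$$
\sum_t\frac{\mathbb E\|w_t\|^2}{h^2K^2}\lesssim\frac{T\kappa\nu^2}{K}\le T\varepsilon^2,\qquad
\rho^2\sum_t\mathbb E\|w_t\|^4\lesssim T\rho^2(h^2\kappa K\nu^2)^2\asymp T\varepsilon^2 .
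$$

Thus $\mathbb E\mathcal E\lesssim T\varepsilon^2$. The index $S$ has at least $T/2$ possible values, all greater than $t_0$. Theorem 2 and Jensen's inequality give

$$
\mathbb E\|\nabla F(\bar x_S)\|\lesssim\varepsilon+\rho\varepsilon^2/\lambda^2=2\varepsilon .
$$

By Markov's inequality, $\|\nabla F(\bar x_S)\|\le C\varepsilon$ with probability at least $19/20$. By (15), $\bar x_S=\bar\theta$ with probability at least $19/20$. ∎

## D The Two-Point Lower Bound

We prove Theorem 4 at unit scale and then rescale. Fix an integer $N\ge4$, a noise level $\bar\nu\ge1$, and $D\ge C_1N^5\bar\nu^2$. The universal constant $C_1$ is chosen last.

We use three standard facts. In the first two, $u$ is uniform on the unit sphere of $\mathbb R^d$.

- **Concentration.** For a unit vector $e$ and $r\ge0$, we have $\mathbb P(\langle u,e\rangle\ge r)\le e^{-dr^2/2}$ and $\mathbb E\langle u,e\rangle^4\le3/d^2$.
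- **Log-Sobolev inequality** (Mueller and Weissler, 1982). For smooth $p>0$,
$$
\mathbb E[p\log p]-\mathbb Ep\,\log\mathbb Ep\le\frac{1}{2(d-1)}\,\mathbb E\frac{\|\nabla p\|^2}{p}.
$$
- **Fano's inequality.** Suppose an event has probability at most $q<1$ when $u$ and $Y$ are drawn independently from their marginals. Under their joint law, its probability is at most $(I(u;Y)+\log2)/\log(1/q)$.

### D.1 The Hard Function

Fix smooth nondecreasing functions $\psi$ and $\phi$ with the following properties:

- $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$.
- $\phi\ge0$, $\phi'$ has compact support, and $\phi'\ge3$ on $[-1,2]$.

Let $U=(u_1,\dots,u_N)$ have orthonormal columns, and write $U_j=(u_1,\dots,u_j)$. Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$. Put $t_j=\langle u_j,x\rangle$, with the convention $t_0=2$. For a constant $R\ge1$, define

$$
a_j(t)=\sum_{i\ge j}\psi(2t_i),\qquad
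g_j(t)=\psi(t_{j-1})\big(\phi(t_j)-\phi(0)\big)\big(1-\psi(2a_j(t))\big),
$$

$$
A(x)=\sum_{j=1}^N\psi(t_{j-1})\phi(t_j),\qquad
H(x)=\sum_{j=1}^Ng_j(t)\,\psi\Big(\frac{\|P_jx\|^2}{R^2}\Big),
$$

$$
\chi(x)=1-\psi\Big(\frac{\|x\|^2}{R^2N}\Big),\qquad
f(x)=\tfrac12\|x\|^2-\chi(x)\big(A(x)-H(x)\big). \tag{17}
$$

The cutoff $\chi$ vanishes outside the ball $\mathcal B=\{\|x\|^2\le2R^2N\}$.

**Lemma 1 (Geometry).** *For universal $R$ and $C_0$, we have $f(0)-\inf f\le C_0N$ and $\|\nabla^2f\|,\|\nabla^3f\|\le C_0$. If $\|\nabla f(x)\|<1$, then $\|x\|<R\sqrt N$ and $t_N\ge2$.*

*Proof.* The constants in this proof do not depend on $R$. The function $g_j$ and all its derivatives vanish outside $\Omega_j=\{t:t_{j-1}>1,\ a_j<1\}$. On $\Omega_j$ we have $t_i<1$ for all $i\ge j$, so these sets are disjoint.

Since $\psi\ge0$, we have $(\psi')^2\le2\|\psi''\|_\infty\psi$. Thus $\|\nabla a_j\|^2\lesssim a_j<1$ on $\Omega_j$. The second and third derivatives of $a_j$ are diagonal and bounded. It follows that $g_j$ and $H$ have bounded derivatives of orders $0$ through $3$.

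Each coordinate $t_j$ occurs in at most two terms of $A$. Hence $|A|\lesssim N$, $\|\nabla A\|\lesssim\sqrt N$, and $\|\nabla^2A\|,\|\nabla^3A\|\lesssim1$. Since $\|\nabla^k\chi\|\lesssim N^{-k/2}$ for $k\le3$, the product $\chi(A-H)$ obeys the same four bounds. This proves the regularity claims.

For the last claim, take $R$ large and consider three cases.

1. Suppose $\|x\|\ge R\sqrt N$. Then $\|\nabla f\|\ge(R-C)\sqrt N\ge1$.
2. Suppose $\|x\|<R\sqrt N$ and $\nabla H(x)\ne0$. Then $t\in\Omega_j$ and $\|P_jx\|>R$ for some $j$. Here $P_j\nabla A=\psi(t_{j-1})\phi'(t_j)u_j$, so $\|P_j\nabla f\|\ge R-C\ge1$.
3. Suppose $\|x\|<R\sqrt N$, $\nabla H(x)=0$ and $t_N<2$. Let $j$ be the first index with $t_j<2$. Since $\psi',\phi,\phi'\ge0$, we get $\langle u_j,\nabla f\rangle\le t_j-\phi'(t_j)\le-1$. ∎

Fix this $R$. Define $f_j$ by substituting $t_{j+1}=\dots=t_N=0$ in $A$ and in the functions $g_i$. Then $f_j$ depends on $U$ only through $U_j$, it obeys the same derivative bounds as $f$, and $f_N=f$.

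For $j<N$, say that $x$ *opens link $j$* if $t_j>1$ and $\|P_{j+1}x\|^2<2R^2$. This implies

$$
\langle u_j,P_jx\rangle\ge\frac{\|P_jx\|}{\sqrt{1+2R^2}}>0. \tag{18}
$$

Moreover,

$$
f(x)=f_j(x)\quad\text{if }t_i\le\tfrac12\text{ for all }i>j\text{ and }x\text{ does not open link }j. \tag{19}
$$

Indeed, under these conditions the terms of $A-H$ up to index $j$ are unaffected by the substitution. Term $j+1$ equals $\psi(t_j)\phi(0)$, and all later terms vanish.

### D.2 The Noise and the Information in One Query

Let $\varsigma^2=\bar\nu^2/(2D)$. For a standard Gaussian $\xi=(\xi_0,\xi_1,\xi_2)\in\mathbb R\times\mathbb R^D\times\mathbb R^j$, define *oracle $j$* by

$$
\ell_j(x;\xi)=f_j(x)+\varsigma\big(N\xi_0+\langle\xi_1,x\rangle+\sqrt N\langle\xi_2,U_j^\top x\rangle\big).
$$

The actual instance is $\ell_N$. Its Hessian is $\nabla^2f$, and its gradient variance is $\varsigma^2(D+N^2)\le\bar\nu^2$.

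We may assume that the two points $x,x'$ of each query are distinct. Oracle $j$ returns a Gaussian vector with a positive definite $2\times2$ covariance matrix $\Sigma_j$. Writing $|z|_j^2=\|z\|^2+N\|U_j^\top z\|^2$, we have

$$
\alpha^\top\Sigma_j\alpha=\varsigma^2\big(N^2(\alpha_1+\alpha_2)^2+|\alpha_1x+\alpha_2x'|_j^2\big).
$$

Suppose that a scalar or vector function $W$ vanishes outside $\mathcal B$, satisfies $\|W\|\le\Lambda N$, and is $\Lambda$-Lipschitz with respect to $|\cdot|_j$. Then

$$
\|\alpha_1W(x)+\alpha_2W(x')\|^2\lesssim\Lambda^2\,\alpha^\top\Sigma_j\alpha/\varsigma^2. \tag{20}
$$

This is trivial if neither point lies in $\mathcal B$. Otherwise assume $x'\in\mathcal B$, so that $|x'|_j\lesssim N$. Write the combination as $\alpha_1(W(x)-W(x'))+(\alpha_1+\alpha_2)W(x')$. Then (20) follows from $\alpha_1(x-x')=(\alpha_1x+\alpha_2x')-(\alpha_1+\alpha_2)x'$.

**Lemma 2 (Fisher Information).** *Fix $j<N$ and $U_{j-1}$. At every unit vector $u=u_j$ in the range of $P_j$, the Fisher information about $u$ in one answer of oracle $j$ has trace $O(D/\bar\nu^2)$.*

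*Proof.* For a Gaussian family with mean $\mu$ and covariance $\Sigma$, the trace equals

$$
\sum_k\partial_k\mu^\top\Sigma^{-1}\partial_k\mu+\tfrac12\sum_k\|\Sigma^{-1/2}(\partial_k\Sigma)\Sigma^{-1/2}\|_F^2 .
$$

Here the derivatives are taken along an orthonormal basis $(e_k)$ of the range of $P_j$.

*The mean.* The function $f_j$ depends on $u$ only through $t_j$. Thus $W(x):=\nabla_uf_j(x)=-\chi(x)\Gamma(x)P_jx$, where

$$
\Gamma=\psi(t_{j-1})\phi'(t_j)+\psi'(t_j)\phi(0)-\sum_{i\le j}\partial_jg_i(t_1,\dots,t_j,0,\dots,0)\,\psi\Big(\frac{\|P_ix\|^2}{R^2}\Big).
$$

The sets $\Omega_i$ are disjoint, and $\|P_jx\|\le\|P_ix\|$ for $i\le j$. Therefore

$$
|\Gamma|\lesssim1,\qquad|\langle\nabla\Gamma(x),z\rangle|\lesssim\|U_j^\top z\|+\|z\|\,\mathbf 1_{\{\|P_jx\|^2\le2R^2\}}.
$$

On $\mathcal B$ we have $\|x\|\lesssim\sqrt N$ and $\|\nabla\chi\|\lesssim N^{-1/2}$. The product rule gives $\|W\|\lesssim\sqrt N$ and $\|\nabla W(x)z\|\lesssim|z|_j$. Apply (20) with $\alpha$ equal to each column of $\Sigma_j^{-1/2}$. The mean contributes $O(\varsigma^{-2})$ to the trace.

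*The covariance.* Let $X=(x,x')\in\mathbb R^{D\times2}$ and $Z=\varsigma\,\Sigma_j^{-1/2}X^\top$. Since $\Sigma_j\succeq\varsigma^2X^\top(I+Nuu^\top)X$, we have $\|Z\|_F^2\le2$ and $N\|Zu\|^2\le1$. Also,

$$
\Sigma_j^{-1/2}(\partial_k\Sigma_j)\Sigma_j^{-1/2}=NZ(e_ku^\top+ue_k^\top)Z^\top .
$$

The covariance therefore contributes at most $2N^2\|Zu\|^2\|Z\|_F^2\le4N\lesssim D/\bar\nu^2$. ∎

### D.3 A Staged Experiment

Draw $U$ uniformly among orthonormal frames, and fix the algorithm's random seed. Put $M=\lfloor c_2D\bar\nu^2\rfloor$ for a small universal $c_2$. Suppose that the algorithm makes at most $NM/4$ queries.

In the *staged experiment*, a counter $J$ starts at $1$. When a pair arrives, $J$ increases by one if $J<N$ and one of the two points opens link $J$. The pair is then answered by oracle $J$.

While the counter equals $j$, the answers and the decision to advance depend on $U$ only through $U_j$. By induction, given the history and $U_J$, the remaining columns form a uniform frame in the orthogonal complement of $U_J$. Likewise, on entry to stage $j$, given the history and $U_{j-1}$, the vector $u_j$ is uniform on the unit sphere of a space of dimension $D-j+1\ge D/2$.

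Call stage $j<N$ *short* if it is entered and then left after answering at most $M$ pairs.

**Lemma 3 (Cost of a Stage).** *Each stage is short with probability at most $1/20$.*

*Proof.* Condition on the history at entry and on $U_{j-1}$. Let the algorithm receive $M$ answers $Y$ from oracle $j$, starting with the pending pair, whether or not it opens link $j$. This continuation agrees with the staged experiment until the stage ends.

The scores of successive answers are martingale differences, so their Fisher informations add. Following Aras et al. (2019), apply the log-Sobolev inequality to $u\mapsto p(y\mid u)$ and integrate over $y$. Lemma 2 gives

$$
I(u_j;Y)\lesssim\frac1D\cdot\frac{MD}{\bar\nu^2}\le c_2D .
$$

The answers $Y$ determine the first $M+1$ pairs of the continuation. If the stage is short, one of their points satisfies (18). When $u_j$ is independent of $Y$, this event has probability at most $2(M+1)e^{-cD}\le e^{-cD/2}$, since $M\le D^2$ and $D$ is large.

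Fano's inequality bounds its actual probability by $O(c_2+1/D)$. Choose $c_2$ small and then $C_1$ large. ∎

At most $N/4$ stages can answer more than $M$ pairs. Reaching $J=N$ therefore requires at least $N-1-N/4\ge N/2$ short stages. By Lemma 3 and Markov's inequality, this has probability at most $1/10$.

If the run ends with $J<N$, concentration shows that the output lies in $\mathcal B$ and has $t_N\ge2$ with conditional probability at most $e^{-cD/N}\le1/20$. By Lemma 1, in the staged experiment,

$$
\mathbb P(\|\nabla f(\hat x)\|<1)\le3/20. \tag{21}
$$

### D.4 Comparison with the Actual Oracle

Consider one query. Let $j$ be the counter before it arrives, and let $j'\in\{j,j+1\}$ be the oracle that answers. Let $\Delta\mu\in\mathbb R^2$ contain the values of $f-f_{j'}$ at the two points, and put

$$
E=\Sigma_{j'}^{-1/2}(\Sigma_N-\Sigma_{j'})\Sigma_{j'}^{-1/2}\succeq0 .
$$

For $r\ge0$, we have $\log(1+r)-r/(1+r)\le r^2/2$. The formula for the relative entropy of Gaussians therefore gives

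$$
\mathrm{KL}(\text{oracle }j'\,\|\,\text{oracle }N)\le\tfrac14(\operatorname{tr}E)^2+\tfrac12\Delta\mu^\top\Sigma_N^{-1}\Delta\mu .
$$

We bound the expectations of both terms in the staged experiment.

**Covariance term.** Let $\Pi$ project onto the span of the two query points. Since $\Sigma_{j'}\succeq\varsigma^2X^\top X$, we have $\varsigma^2X\Sigma_{j'}^{-1}X^\top\preceq\Pi$. Hence $\operatorname{tr}E\le N\sum_{i>j}\|\Pi u_i\|^2$. These columns are conditionally uniform, so $\mathbb E(\operatorname{tr}E)^2\lesssim N^4/D^2$.

**Mean term.** Call the query *exceptional* if one of its points lies in $\mathcal B$ and has $t_i>1/2$ for some $i>j$. This has probability at most $2Ne^{-cD/N}$.

If the query is not exceptional, then $\Delta\mu=0$. To see this, note that $f=f_{j'}$ outside $\mathcal B$, and everywhere if $j'=N$. In the remaining cases (19) applies:

- If $j'=j$, neither point opens link $j$, by the rule for the counter.
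- If $j'=j+1$, a query point in $\mathcal B$ has $t_{j+1}\le1/2$ and cannot open link $j+1$.

For any query, (20) with $W=f-f_{j'}$ and $\Lambda\lesssim\sqrt N$ gives $\Delta\mu^\top\Sigma_N^{-1}\Delta\mu\lesssim N/\varsigma^2\lesssim ND$.

**Summing over queries.** By the chain rule, the relative entropy between the staged and actual joint laws of $U$ and the transcript is at most

$$
C\,ND\bar\nu^2\Big(\frac{N^4}{D^2}+N^2De^{-cD/N}\Big).
$$

We have $D\ge C_1N^5\bar\nu^2$, and in particular $D/N\ge D^{4/5}$. For large $C_1$, the displayed quantity is therefore at most $1/200$. Pinsker's inequality bounds the total variation distance by $1/20$.

Together with (21), this bounds the success probability against the actual oracle by $1/5$, on average over $U$. The bound holds for every seed. After averaging over seeds, it therefore holds for some fixed $U$.

### D.5 Rescaling

Take $\theta_0=0$ and set

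$$
r=\sqrt{\frac{2C_0\varepsilon}{\rho}},\qquad N=\Big\lfloor\frac{\Delta}{2C_0\varepsilon r}\Big\rfloor,\qquad\bar\nu=\frac{\nu}{2\varepsilon},\qquad
\ell(\theta;\xi)=2\varepsilon r\,\ell_N(\theta/r;\xi).
$$

By (10), $\Delta\sqrt\rho\,\varepsilon^{-3/2}\ge1/c_\star$. Thus $N\ge4$ and $N\asymp\Delta\sqrt\rho\,\varepsilon^{-3/2}$. By (11), $\bar\nu\ge1$.

This instance satisfies Assumption 1:

- The initial gap is at most $2\varepsilon rC_0N\le\Delta$.
- The Hessian has norm at most $2C_0\varepsilon/r=\sqrt{2C_0\rho\varepsilon}\le L$.
- The third derivative of every loss has norm at most $2C_0\varepsilon/r^2=\rho$.
- The gradient variance is at most $4\varepsilon^2\bar\nu^2=\nu^2$.

The dimension condition of Theorem 4 implies $D\ge C_1N^5\bar\nu^2$. Also, $\|\nabla F(\hat\theta)\|\le\varepsilon$ implies $\|\nabla f(\hat\theta/r)\|\le1/2$. Finally, the query budget ruled out above is

$$
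\frac{NM}{4}\asymp\frac{D\Delta\nu^2\sqrt\rho}{\varepsilon^{7/2}} .
$$

This proves Theorem 4. ∎
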